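# Approximating robust single-stage problems with a discrete volume budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust 0-1 problems in which an adversary raises each uncertain cost either by its full deviation or not at all, within a budget on the total increase. The selection problems of this type are $\Sigma_2^p$-hard, and their approximability was left open. We show that, for an arbitrary feasible set, a $(1+\varepsilon)$-approximate solution can be found by solving $n^{O(1/\varepsilon)}$ problems without uncertainty. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for shortest paths, and an exponent $(1/\varepsilon)^{1-o(1)}$ is necessary even for the selection problems. The latter are also proved to be strongly NP-hard. The algorithm rests on a structural theorem about maximal sets whose subset sums avoid an interval.

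**Keywords:** robust optimization – budgeted uncertainty – selection problem – approximation scheme – computational complexity

## 1 Introduction and literature review

Lhomme et al. [12] introduce single-stage selection problems with fixed and uncertain item costs, and classify them by the type of uncertainty budget. Their unweighted problems are polynomially solvable, except for the discrete problems with a volume budget, Dis-Vol($p$) and Dis-Vol($p,k$). They prove that these are NP-hard in the ordinary sense and $\Sigma_2^p$-hard. They ask whether these problems admit pseudo-polynomial algorithms and fully polynomial time approximation schemes (FPTAS), or are strongly NP-hard. For the two-stage selection problems, we refer to Goerigk et al. [6].

Some budgets allow a reduction to the *nominal* problem, that is, the problem with the same feasible set and known costs. Bertsimas and Sim [2] need $n+1$ nominal problems for the cardinality budget, and two suffice for the continuous volume budget [12]. We are not aware of a similar reduction with an arbitrarily small error for the discrete volume budget, where the adversary solves a subset sum problem.

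The closest results concern knapsack interdiction, in which a leader deletes items subject to a knapsack constraint and a follower packs the remaining ones. Caprara et al. [3] prove that it is $\Sigma_2^p$-complete and strongly NP-hard. They also give a polynomial time approximation scheme (PTAS) for *subset sum interdiction*, the case in which the follower's profits equal the weights. Grüne and Wulf [7] prove $\Sigma_2^p$-completeness for unit deletion costs. Chen et al. [4] give a PTAS for arbitrary profits, whose running time is $n^{\tilde O(1/\varepsilon^4)}$ according to Weninger [17]. These schemes are designed for a leader with knapsack constraints. We borrow from them the ideas of treating large and small items separately and of guessing a short description of the large ones.

Section 2 gives the definitions. In Section 3, we prove that a description with $O(1/\varepsilon)$ indices exists and that the list of possible descriptions does not depend on the feasible set. This gives a $(1+\varepsilon)$-approximation for the general problem Dis-Vol by means of $n^{O(1/\varepsilon)}$ nominal problems.

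Section 4 contains lower bounds. We prove that Dis-Vol($p$) and Dis-Vol($p,k$) are strongly NP-hard, which answers the question of [12] and parallels the result of [3]. We then show that, under the Exponential Time Hypothesis (ETH), every PTAS for them has exponent at least $(1/\varepsilon)^{1-o(1)}$. For the general problem, the order $1/\varepsilon$ is exact. Section 5 collects the results in a table.

## 2 Formulating the problems

Let $N=\{1,\dots,n\}$, $n\ge2$. An instance consists of non-negative rational vectors $C$, $\underline c$ and $d$ of fixed costs, nominal costs and deviations, a budget $\Gamma>0$, and a non-empty set $\mathcal F$ of feasible pairs $(x,y)$ of binary vectors. For $I\subseteq N$, write
$$d(I)=\sum_{i\in I}d_i,\qquad \sigma(I)=\max\{d(S):S\subseteq I,\ d(S)\le\Gamma\},$$
and let $I(y)=\{i:y_i=1\}$.

**Problem Dis-Vol:**
$$\min_{(x,y)\in\mathcal F}F(x,y),\qquad F(x,y)=Cx+\underline cy+\sigma(I(y)).$$

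The selection problems of [12] are the following special cases.

- Dis-Vol($p$): $\sum_i(x_i+y_i)=p$ and $\sum_ix_iy_i=0$.
- Dis-Vol($p,k$): $\sum_ix_i=\sum_iy_i=p$ and $\sum_ix_iy_i\ge p-k$.
- All($p$): $x=0$ and $\sum_iy_i=p$.

The nominal problem Nom($c$) is to minimize $Cx+cy$ over $\mathcal F$. An algorithm for Dis-Vol has to output only the pair $(x,y)$, since finding the best reply of the adversary is NP-hard [12].

A deviation larger than $\Gamma$ is never used, so we replace it by zero. We number the items in non-increasing order of deviations and call a set of consecutive indices a *block*.

## 3 Arbitrary feasible sets: an approximation scheme

If the adversary can spend almost the whole budget against an optimal solution, then the uncertainty can be ignored. Otherwise, the subset sums of that solution avoid a long interval below $\Gamma$. We show that the maximal sets of large items with this feature consist of few blocks.

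### 3.1 Short relations between deviations

We use the following theorem of Shepherdson [15], see also [8]: *if $U$ is a non-empty set of residues modulo $m$, then some non-empty sequence of at most $\lceil m/|U|\rceil$ elements of $U$, with repetitions allowed, has sum zero.* We need an analogue for real numbers in which the sign of the error is prescribed.

**Property 1.** *Let $s\ge2$, $\lambda\ge1$ and $\tau\in\{-1,1\}$. Let $A\subset[s,2s)$ consist of $r\ge s/\lambda$ numbers at pairwise distances at least 1. For each $b\in A$, let $A_b\subseteq A$ satisfy $|A_b|\ge3r/4$. Then there are $b\in A$, integers $1\le\ell\le2\cdot10^5\lambda^3$ and $1\le q\le2\ell$, and $a_1,\dots,a_\ell\in A_b$, not necessarily distinct, such that*
$$0\le\tau(a_1+\dots+a_\ell-qb)\le1.\tag{1}$$

*Proof.* Any integer $q$ in (1) satisfies $s-1\le qb<2s\ell+1$, so the bounds on $q$ hold automatically. Let $\|z\|$ be the distance from $z$ to the nearest integer, and let $e(z)=e^{2\pi iz}$. Set
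$$b_0=\max A,\quad B=A_{b_0},\quad w=\frac1{4b_0},\quad \xi=\frac1{144\lambda},\quad h=\left\lceil\frac{9\lambda}{\xi^2}\right\rceil .$$
Note that $h+1\le2\cdot10^5\lambda^3$.

*Step 1: either (1) holds with $b=b_0$, or half of $A$ lies near a lattice.* The function $\Lambda(z)=w^{-1}\max\{0,1-\|z\|/w\}$ on $\mathbb R/\mathbb Z$ has the summable Fourier coefficients
$$\varphi(t)=\left(\frac{\sin\pi tw}{\pi tw}\right)^2\in[0,1],\qquad \varphi(0)=1.$$
Let $f(t)=|B|^{-1}\sum_{a\in B}e(ta/b_0)$. Distinct $a,a'\in B$ satisfy $4w\le|a-a'|/b_0<1/2$. Hence
$$\sum_{t\in\mathbb Z}\varphi(t)|f(t)|^2=\frac1{|B|^2}\sum_{a,a'\in B}\Lambda\Big(\frac{a-a'}{b_0}\Big)=\frac{4b_0}{|B|}<11\lambda.\tag{2}$$

Choose $\ell\in\{2,\dots,h+1\}$ uniformly at random, and then $a_1,\dots,a_\ell\in B$ uniformly and independently. Put $Z=(a_1+\dots+a_\ell-\tau/2)/b_0$. An outcome with $\|Z\|\le2w$ gives (1) with $b=b_0$, so assume that there is none. Then the convolution $\Lambda*\Lambda$ always vanishes at $Z$, and taking expectations gives $\sum_t\varphi(t)^2\,\mathbb E\,e(tZ)=0$. The term $t=0$ equals 1. With $G(t)=h^{-1}\sum_{j=0}^{h-1}f(t)^j$, we obtain
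$$\sum_{t\ne0}\varphi(t)^2|f(t)|^2|G(t)|\ge1.$$
By (2) and symmetry, some integer $t\ge1$ satisfies $\varphi(t)|G(t)|\ge1/(11\lambda)$. Both factors are at most 1, so each is at least $1/(11\lambda)$.

Put $\theta=t/b_0$. From $\varphi(t)\le(4/(\pi\theta))^2$ we get $\theta\le5\lambda$. From $|1-f(t)|\,|G(t)|\le2/h$ we get $|1-f(t)|\le22\lambda/h$. Since $1-\cos2\pi z\ge8\|z\|^2$, the mean of $\|\theta a\|^2$ over $B$ is at most $3\lambda/h\le\xi^2/3$. Therefore the set
$$A'=\{a\in A:\|\theta a\|\le\xi\}$$
has at least $2|B|/3\ge r/2$ elements.

*Step 2: the lattice separates the elements of $A'$.* For $a\in A'$, let $\bar a$ be the integer nearest to $\theta a$. Since $\theta a\ge a/b_0>1/2$, we have $1\le\bar a<2\theta a<4\theta s$. At most $1+2\xi/\theta$ elements of $A'$ have the same value $\bar a$. Thus
$$\frac{s}{2\lambda}\le|A'|\le4\theta s+8\xi s,$$
which gives $\theta\ge1/(9\lambda)$. Now $2\xi/\theta<1$, so the map $a\mapsto\bar a$ is injective.

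*Step 3: choosing $b$.* Let $b$ minimize $\tau a/\bar a$ over $a\in A'$. The set $A'\cap A_b$ has at least $r/4$ elements. Each of them satisfies $\bar a\le2\theta b+\xi\le2\bar b+3\xi$, and hence $1\le\bar a\le2\bar b$. These integers therefore represent at least $r/8$ residues modulo $\bar b$.

Shepherdson's theorem gives $a_1,\dots,a_\ell\in A'\cap A_b$ and an integer $q\le2\ell$ such that $\sum_j\bar a_j=q\bar b$ and
$$1\le\ell\le\lceil8\bar b/r\rceil\le32\theta\lambda+1\le41\theta\lambda\le205\lambda^2.$$
The choice of $b$ implies $\tau\sum_ja_j\ge(\tau b/\bar b)\sum_j\bar a_j=\tau qb$. Finally,
$$\Big|\sum_ja_j-qb\Big|\le\frac{(\ell+q)\xi}{\theta}\le123\lambda\xi<1.\qquad\square$$

### 3.2 Maximal sets with bounded adversarial cost

**Theorem 1.** *Let $g>0$, $0\le V\le\Gamma-g$ and $L=\{i\in N:d_i>g\}$. Every inclusion-maximal set $R\subseteq L$ with $\sigma(R)\le V$ is a union of at most $\kappa\Gamma/g$ blocks, where $\kappa$ is an absolute constant.*

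*Proof.* Scale the data so that $g=4$. No subset sum of $R$ lies in $(V,\Gamma]$. Define
$$\Phi=\bigcup_{S\subseteq R}\big(V-d(S),\,\Gamma-d(S)\big].$$
By maximality, $R$ contains every $i\in L$ with $d_i\notin\Phi$. Each component of $\Phi$ has length at least 4, so $(4,\Gamma]\setminus\Phi$ has at most $\Gamma/4$ components. These items thus form at most $\Gamma/4$ blocks. Call the other items of $R$ *critical*. It remains to show that there are $O(\Gamma)$ critical items.

For a critical item $i$, choose $S(i)\subseteq R$ with $d(S(i))+d_i\in(V,\Gamma]$. Give $i$ the sign $\tau=1$ if this sum is at most $V+2$, and $\tau=-1$ otherwise. In both cases,
$$d(S(i))+d_i+\tau[0,2]\subseteq(V,\Gamma].$$

Fix a sign $\tau$, a parity, and a power of two $s$ with $4\le s\le\Gamma$. For each integer $j\in[s,2s)$ of this parity, the critical items of sign $\tau$ with $\lfloor d_i\rfloor=j$ form a *cell*. Put
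$$M=\Gamma/s,\qquad\lambda=\min\{s,M\}^{1/4}/30.$$
We claim that these cells contain at most $2\Gamma/\lambda$ items in total.

In each non-empty cell, choose a median deviation $a$, so that at least half of its items have deviation at most $a$ and at least half have deviation at least $a$. Denote the cell by $T_a$. Let $S_a=S(i)$, where $i$ minimizes $\tau d_i$ over $T_a$. Deviations within a cell differ by less than 1, so
$$d(S_a)+d_{i'}+\tau[0,1]\subseteq(V,\Gamma]\quad\text{for all }i'\in T_a.\tag{3}$$
It follows that $T_a\subseteq S_a$, since otherwise adding an item to $S_a$ would give a subset sum of $R$ in $(V,\Gamma]$. As $d(S_a)\le\Gamma$, the set $S_a$ has at most $M$ items of deviation at least $s$. In particular, $|T_a|\le M$. The cells therefore contain at most $sM=\Gamma$ items, which proves the claim for $\lambda<1$.

Let $\lambda\ge1$. Call a cell *full* if it has at least $M/\lambda$ items. The other cells contain at most $\Gamma/\lambda$ items in total. It suffices to prove that fewer than $s/\lambda$ cells are full.

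Suppose otherwise, and let $A$ be the set of medians of the full cells. Their pairwise distances exceed 1 because the parity is fixed. For $b\in A$, put
$$A_b=\{a\in A:|T_a\cap S_b|\le|T_a|/4\}.$$
Note that $b\notin A_b$. Each cell with median in $A\setminus A_b$ contributes more than $M/(4\lambda)$ items to $S_b$. Hence
$$|A\setminus A_b|\le4\lambda\le s/(4\lambda)\le|A|/4.$$
Property 1 gives $b$, $q$ and $a_1,\dots,a_\ell\in A_b$ satisfying (1), with $\ell\le2\cdot10^5\lambda^3\le M/(4\lambda)$. By (1) and (3),
$$z:=d(S_b)-(q-1)b+\sum_{j=1}^{\ell}a_j\ \in\ J:=d(S_b)+b+\tau[0,1]\ \subseteq\ (V,\Gamma].$$

Consider all sets obtained from $S_b$ by removing $q-1$ items of $T_b$ and adding $\ell$ distinct items, the $j$-th of them from $T_{a_j}\setminus S_b$. Since $q-1\le2\ell\le|T_b|/2$, the removed deviations can be chosen all at least $b$, or all at most $b$. For $a\in A_b$, the set $T_a\setminus S_b$ has at least $|T_a|/4\ge\ell$ deviations that are at most $a$, and at least $\ell$ that are at least $a$. Thus one of the sets considered has sum at most $z$, and one has sum at least $z$.

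We can pass from the first set to the second by exchanging one item at a time within a cell. Each exchange changes the sum by less than 1, and $J$ is a closed interval of length 1 containing $z$. So some subset of $R$ has its sum in $J$. This contradiction proves the claim.

Summing over the signs, the parities and the powers of two $s$, we find that the number of critical items is at most
$$240\,\Gamma\sum_s\Big(s^{-1/4}+(s/\Gamma)^{1/4}\Big)\le\frac{480\,\Gamma}{1-2^{-1/4}}.\qquad\square$$

The proof gives $\kappa\le13000$. We have not tried to optimize this constant.

### 3.3 The algorithm

Let $0<\varepsilon\le1$. Set $g=\varepsilon\Gamma/(1+\varepsilon)$, so that $\Gamma/g\le2/\varepsilon$, and let $L=\{i:d_i>g\}$. Denote by $\mathcal R$ the family of subsets of $L$, including the empty set, that are unions of at most $2\kappa/\varepsilon$ blocks. It has $n^{O(1/\varepsilon)}$ members.

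**Property 2.** *For all $I,R\subseteq N$,*
$$\sigma(I)\le\sigma(R)+d(I\setminus R).\tag{4}$$
*If $\sigma(I)\le\Gamma-g$, then equality holds for some $R\in\mathcal R$.*

*Proof.* If $S\subseteq I$ and $d(S)\le\Gamma$, then $d(S\cap R)\le\sigma(R)$ and $d(S\setminus R)\le d(I\setminus R)$. This gives (4).

Assume that $\sigma(I)\le\Gamma-g$, and let $V=\sigma(I\cap L)$. Take a subset of $I\cap L$ with sum $V$ and add the items of $I\setminus L$ one by one. If the current sum is at most $\sigma(I)$, then the next sum is at most $\sigma(I)+g\le\Gamma$, and so it is again at most $\sigma(I)$. Consequently, $V+d(I\setminus L)\le\sigma(I)$.

Extend $I\cap L$ to a maximal set $R\subseteq L$ with $\sigma(R)\le V$. Then $I\setminus R=I\setminus L$, so (4) is an equality. By Theorem 1, $R\in\mathcal R$. $\square$

The algorithm builds a list of candidates, each with an estimate of its cost.

1. Solve Nom($\underline c$). Give its solution $(x,y)$ the estimate $Cx+\underline cy+\Gamma$.
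2. For each $R\in\mathcal R$, set $c^R_i=\underline c_i$ for $i\in R$ and $c^R_i=\underline c_i+d_i$ for $i\notin R$. Solve Nom($c^R$), and give its solution $(x,y)$ the estimate $Cx+c^Ry+\sigma(R)$.
3. Return a candidate with the smallest estimate.

Fewer than $2/\varepsilon$ items of $L$ fit into the budget, so each $\sigma(R)$ can be computed by enumerating $n^{O(1/\varepsilon)}$ subsets. By (4) and the bound $\sigma\le\Gamma$, the cost $F$ of a candidate never exceeds its estimate.

Suppose that the nominal problems are solved within a factor $\rho\ge1$. Let $(x^*,y^*)$ be optimal for Dis-Vol, with value $F^*$, and let $\sigma^*=\sigma(I(y^*))$.

If $\sigma^*\le\Gamma-g$, take the set $R$ given by Property 2 for $I(y^*)$. Its candidate has an estimate of at most
$$\rho(Cx^*+c^Ry^*)+\sigma(R)\le\rho F^*.$$
If $\sigma^*>\Gamma-g$, then $\Gamma<(1+\varepsilon)\sigma^*$, and the estimate in step 1 is at most $\rho(F^*+\varepsilon\sigma^*)$. We have proved the following theorem.

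**Theorem 2.** *For any feasible set $\mathcal F$ and $0<\varepsilon\le1$, a $\rho(1+\varepsilon)$-approximate solution of Dis-Vol can be found with $n^{O(1/\varepsilon)}$ arithmetic operations and calls to a $\rho$-approximation algorithm for the nominal problem.*

The nominal problems of Dis-Vol($p$), Dis-Vol($p,k$) and All($p$) are polynomially solvable [12]. Subset sum interdiction is the case of Dis-Vol in which $x=0$, $\underline c=0$, and $y$ describes the surviving items. Its nominal problem is the minimization knapsack problem, which has an FPTAS [10].

**Corollary 1.** *Problems Dis-Vol($p$), Dis-Vol($p,k$), All($p$) and subset sum interdiction have a PTAS with running time $n^{O(1/\varepsilon)}$ times a fixed polynomial in the input length.*

## 4 Lower bounds

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma of Impagliazzo et al. [9]: *there is $\zeta>0$ such that 3-SAT with $\nu$ clauses cannot be solved in $O(2^{\zeta\nu})$ time.*

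For each variable of a formula, we list the clauses containing it and join consecutive ones by a *link* carrying this variable. There are at most $3\nu$ links, and each clause is an end of at most six.

### 4.1 Selection problems

We reduce from the following problem.

**Grid:** The points of $\{0,\dots,m-1\}^r$, where $m,r\ge2$, are given. Two points at distance 1 form an edge. Each edge has a non-empty list of allowed pairs of labels from $\{0,\dots,D-1\}$ for its ends. Can the points be labelled so that every edge receives an allowed pair?

Grids of high dimension are used for ETH lower bounds by Marx and Sidiropoulos [13]. To exclude unwanted sums, we use squared norms of digit vectors, as in the construction of Behrend [1].

**Property 3.** *Let $Q=(2m)^r$. Given an instance of Grid, one can construct in $(QD)^{O(1)}$ time a number $V>0$ and an instance of All($p$) with $\underline c=0$ and integer data bounded by $(QD)^{O(1)}$, such that:*

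1. *no five deviations fit into the budget;*
2. *if a labelling exists, the optimal value is at most $V$;*
3. *otherwise, the optimal value exceeds $(1+\frac1{28Q})V$.*

*Proof.* For a point $v$, let $\langle v\rangle=\sum_iv_i(2m)^{i-1}<Q/2$. Call $v$ even or odd according to the sum of its coordinates. We write an edge as $e=vv'$, with $v$ even and $v'$ odd. Each point or edge $o$ receives a base $\beta_o$, a correction $\psi_o$, a multiplier $\mu_o$ and a set $\Omega_o$ of offsets.

| $o$ | $\beta_o$ | $\psi_o$ | $\mu_o$ | $\Omega_o$ |
|---|---|---|---|---|
| even point $v$ | $3Q+\langle v\rangle$ | $\sum_iv_i^2$ | $\deg v$ | $\{0,1,\dots,D-1\}$ |
| odd point $v$ | $3Q+\langle v\rangle$ | $\sum_iv_i^2$ | $\deg v$ | $\{0,D,\dots,(D-1)D\}$ |
| edge $vv'$ | $8Q-\langle v\rangle-\langle v'\rangle$ | $-\psi_v-\psi_{v'}$ | $1$ | $\{-a-Da':(a,a')\text{ allowed}\}$ |

Set
$$K=14Q,\quad E=D^2(2rm^2+1),\quad W=12E,\quad\Delta=-\sum_e\min\Omega_e\ge0.$$
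For each $o$ and $\eta\in\Omega_o$, create items with deviation
$$W\beta_o+D^2\psi_o+\eta.$$
Their number is $\Delta+1$ if $\eta=\max\Omega_o$. Otherwise it is $\mu_o(\eta^+-\eta)$, where $\eta^+$ is the next element of $\Omega_o$. With $n$ the total number of items, put
$$p=n-\Delta,\qquad\Gamma=KW-1,\qquad V=KW-8E.$$
Since $\Delta\le rm^rD^2$, the construction has the stated size.

*Sets available to the adversary.* Each deviation differs from $W\beta_o$ by at most $E$. Five deviations sum to at least $15QW-5E>\Gamma$, which proves statement 1. A set of at most four items exceeds the budget if its bases sum to more than $K$. It has total deviation at most $V$ if its bases sum to less than $K$.

Suppose that the bases sum to exactly $K$. Point bases lie in $[3Q,3.5Q)$, and edge bases lie in $(7Q,8Q]$. Two edge items or five point items give more than $K$, and four point items give less. So there is exactly one edge item, of an edge $vv'$ say. The remaining bases sum to a number in $[6Q,7Q)$, and hence belong to two items of points $u$ and $u'$, possibly equal.

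There are no carries in base $2m$, so $u+u'=v+v'$. By the parallelogram identity, the three corrections sum to $(|u-u'|^2-1)/2$. Since $u-u'\equiv v-v'\pmod2$ in each coordinate, this sum is zero if $\{u,u'\}=\{v,v'\}$ and at least 1 otherwise. In the latter case, the total deviation is at least $KW+D^2-(D^2-1)>\Gamma$.

In the former case, the total deviation is $KW$ plus the sum of the offsets, and the sum of the offsets exceeds $-D^2$. We conclude the following.

(∗) If $I$ contains three items, belonging to an edge and its two ends, whose offsets have a negative sum, then $\sigma(I)\ge KW-E$. Otherwise, $\sigma(I)\le V$.

*Counting the discarded items.* For any choice of $\eta_o\in\Omega_o$, the total number of items whose offset is below the respective $\eta_o$ equals
$$\sum_o\mu_o(\eta_o-\min\Omega_o)=\Delta+\sum_{e=vv'}(\eta_v+\eta_{v'}+\eta_e).\tag{5}$$
The number $a+Da'$ determines the pair $(a,a')$. Therefore, valid labellings correspond to the choices for which all terms of the last sum vanish.

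If a labelling exists, discard the items below the corresponding offsets. By (5), exactly $p$ items remain. By (∗), their cost is at most $V$.

If no labelling exists, consider any set $I$ of $p$ items. Only $\Delta$ items are discarded, so $I$ contains an item of each $o$. Let $\eta_o$ be the least offset of such an item. By (5), the terms $\eta_v+\eta_{v'}+\eta_e$ have a non-positive sum. They are not all zero, so one is negative. By (∗),
$$\sigma(I)\ge KW-E>V+\frac W2>\Big(1+\frac1{2K}\Big)V.\qquad\square$$

Property 3 also holds for the other two selection problems. For Dis-Vol($p$), set $C_i=\Gamma+1$, which forces $x=0$ at the optimum. For Dis-Vol($p,k$), set $C=0$ and note that $x=y$ is feasible for every $k$. In both cases the optimal value is unchanged.

By statement 1, any solution can be evaluated in $O(n^4)$ operations. Hence a $(1+\varepsilon)$-approximate solution with $\varepsilon\le1/(28Q)$ decides Grid. In the reductions to Grid below, an empty list on an edge means that the answer is "no", and we disregard this case.

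**Theorem 3.** *Problems Dis-Vol($p$), Dis-Vol($p,k$) and All($p$) are strongly NP-hard, even if $\underline c=0$ and at most four deviations fit into the budget. Unless P = NP, they have neither a pseudo-polynomial algorithm nor an FPTAS.*

*Proof.* We use the standard grid encoding of Clique, see [5]. Given a graph with $\nu$ vertices and a number $2\le m\le\nu$, take $r=2$ and $D=\nu^2$. A label of the point $(i,j)$ is a pair of vertices, which must be equal if $i=j$ and adjacent otherwise. Neighbouring points with the same $i$ must agree on the first vertex, and those with the same $j$ on the second. All these conditions can be written into the lists of the edges.

A labelling exists if and only if the graph has a clique of size $m$. Both $Q=4m^2$ and $D$ are polynomial in $\nu$, so Property 3 gives all the statements. $\square$

Letting the dimension grow gives a much stronger bound.

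**Theorem 4.** *Assume ETH, and let*
$$\alpha(\varepsilon)=\frac1\varepsilon\cdot16^{-\sqrt{\log_2(1/\varepsilon)}}=\Big(\frac1\varepsilon\Big)^{1-o(1)}.$$
*For every sufficiently small fixed $\varepsilon>0$, none of Dis-Vol($p$), Dis-Vol($p,k$) and All($p$) can be approximated within $1+\varepsilon$ in $O(|\mathcal I|^{\alpha(\varepsilon)})$ time. This holds even if $\underline c=0$ and $|\mathcal I|$ is the length of the input in unary.*

*Proof.* Put
$$l=\sqrt{\log_2(1/\varepsilon)},\qquad r=\lceil l\rceil,\qquad m=\big\lfloor(28\varepsilon)^{-1/r}/2\big\rfloor .$$
For small $\varepsilon$, we have $m,r\ge2$, $\alpha(\varepsilon)\ge1$ and $(28\varepsilon)^{-1/r}/4\le m\le2^r$. Therefore
$$Q\le\frac1{28\varepsilon},\qquad m^{r-1}\ge\frac{8^{-r}}{28\varepsilon}.\tag{6}$$
The number $P=m^r$ of grid points is a constant depending only on $\varepsilon$.

Given a formula with $\nu$ clauses, assign the clauses to the points, at most $\lceil\nu/P\rceil$ to each. We route the links through intermediate points, as in Valiant [16]. Let $\pi(u,w)$ be the shortest grid path from $u$ to $w$ that corrects the coordinates in the order $1,\dots,r$. For each pair of distinct points $u,u'$, distribute the links between their clauses as evenly as possible among all $P$ points $w$. A link assigned to $w$ is routed along $\pi(u,w)$ and $\pi(u',w)$. The number of links routed along one path $\pi(u,w)$ is at most
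$$6\lceil\nu/P\rceil/P+P=6\nu/P^2+O(1).$$

If a point $z$ lies on $\pi(u,w)$, then, for some $i$, it agrees with $w$ before position $i$ and with $u$ after position $i$. Hence $z$ lies on at most $rm^{r+1}=rmP$ of these paths.

Let $B_z$ consist of the variables of the clauses assigned to $z$ and of the links routed through $z$. Then
$$|B_z|\le\frac{3\nu}P+\frac{6rm\nu}P+O(1)\le\frac{9r\nu}{m^{r-1}}+O(1).$$
Take $D=2^{\max_z|B_z|}$, and let the labels of $z$ encode the truth assignments to $B_z$. An edge allows a pair of assignments if they agree on their common variables and satisfy the clauses assigned to their respective points. For each variable, the points $z$ with this variable in $B_z$ form a connected subgraph. Thus a labelling exists if and only if the formula is satisfiable.

By (6) and Property 3, an algorithm as in the statement would decide satisfiability in time
$$2^{c\,\alpha(\varepsilon)\,r\nu/m^{r-1}}\,\nu^{O(1)},$$
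where $c$ is an absolute constant. By (6),
$$\frac{\alpha(\varepsilon)\,r}{m^{r-1}}\le28\,r\,8^r16^{-l}\le224\,(l+1)\,2^{-l}.$$
This is less than $\zeta/(2c)$ for all sufficiently small $\varepsilon$, which contradicts ETH. $\square$

Problem All($p$) with $\underline c=0$ is subset sum interdiction with unit deletion costs. Theorem 4 therefore applies to the problems of [3, 4] as well. It also applies to the weighted selection problems W-Dis-Vol, W-Dis-Car and W-Con-Car of [12], which contain Dis-Vol as a special case.

### 4.2 The general problem

For a slightly richer feasible set, the exponent of Theorem 2 is optimal. Our reduction encodes a formula as a sum of $m$ numbers, following Pătraşcu and Williams [14]. It then tests one equation by two inequalities, as Kulik and Shachnai [11] do for two-dimensional knapsack.

**Theorem 5.** *Assume ETH. There is $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$, Dis-Vol cannot be approximated within $1+\varepsilon$ in $O(|\mathcal I|^{\gamma/\varepsilon})$ time, where $|\mathcal I|$ is the binary input length. This holds even if $x=0$, $\underline c=0$, and $y$ ranges over the source–sink paths of a series-parallel digraph.*

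*Proof.* Let $m=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. Divide the $\nu$ clauses of a formula into $m$ groups of at most $\lceil\nu/m\rceil$ clauses. Let $\mathcal A_j$ be the set of assignments to the variables of group $j$ that satisfy this group. We may assume that it is non-empty.

Number the links between different groups by $1,2,\dots$. For $z\in\mathcal A_j$, let $\eta_j(z)$ be the sum of $\pm2^i$ over the links $i$ that have an end in group $j$ and whose variable is true under $z$. The sign is positive if $j$ is the smaller of the two groups joined by the link.

For a choice $z_j\in\mathcal A_j$, $j=1,\dots,m$, put $H=\sum_j\eta_j(z_j)$. This is a combination of distinct powers of two with coefficients in $\{-1,0,1\}$. It vanishes exactly when all coefficients vanish, that is, when the assignments are consistent. So the formula is satisfiable if and only if some choice has $H=0$. With $E=2^{3\nu+1}$, we have $|\eta_j(z)|<E$ and $|H|<E$.

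Set $W=36mE$ and $\Gamma=2mW-1$. The digraph consists of $m$ stages in series, followed by a final arc of deviation $mW+2mE$. Stage $j$ has one parallel two-arc path for each $z\in\mathcal A_j$. Its *light* arc and its *heavy* arc have deviations
$$W-2E+\eta_j(z)<W\qquad\text{and}\qquad W+2E-2\eta_j(z)>W.$$
Source–sink paths correspond to choices $(z_1,\dots,z_m)$.

Give the final arc rank $m$ and all other arcs rank 1. For any subset of a path, the total deviation differs from $W$ times the total rank by at most $9mE=W/4$. Subsets of rank above $2m$ thus exceed the budget. Subsets of rank below $2m$ have deviation at most $V=(2m-\frac34)W$. A subset of rank $2m$ is of one of two kinds.

- It consists of all light and heavy arcs of the path, and has deviation $2mW-H$.
- It consists of the final arc and $m$ other arcs. Its deviation is at least $2mW+H$, with equality for the light arcs.

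If $H=0$, none of these subsets fits into the budget, and the path costs at most $V$. If $H\ne0$, the path costs at least
$$2mW-|H|>\Big(2m-\frac14\Big)W>\Big(1+\frac1{4m}\Big)V\ge(1+\varepsilon)V.$$
For a satisfiable formula, a $(1+\varepsilon)$-approximate path therefore has $H=0$.

The instance has length $2^{3\nu/m}\nu^{O(1)}$ and can be built within the same time. Take $\gamma=\zeta/25$ and $\varepsilon\le\gamma$. An algorithm as in the statement would decide satisfiability in $2^{24\gamma\nu}\nu^{O(1)}$ time, which contradicts ETH. $\square$

## 5 Conclusions

Table 1 lists the results. The *exponent* is that of the input length in the running time of a $(1+\varepsilon)$-approximation algorithm, and its lower bounds assume ETH.

| Problem | Result | Reference |
|---|---|---|
| Dis-Vol, any feasible set | ratio $1+\varepsilon$ with $n^{O(1/\varepsilon)}$ nominal problems | Theorem 2 |
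| Dis-Vol, paths in series-parallel digraphs | exponent $\Theta(1/\varepsilon)$ | Theorems 2 and 5 |
| Dis-Vol($p$), Dis-Vol($p,k$), All($p$) | strongly NP-hard | Theorem 3 |
| Dis-Vol($p$), Dis-Vol($p,k$), All($p$) | PTAS with exponent $O(1/\varepsilon)$ | Corollary 1 |
| Dis-Vol($p$), Dis-Vol($p,k$), All($p$) | exponent at least $(1/\varepsilon)^{1-o(1)}$ | Theorem 4 |

*Table 1: Complexity and approximability.*

For the selection problems, the two bounds on the exponent still differ by a factor $2^{O(\sqrt{\log(1/\varepsilon)})}$, and we do not know whether an exponent $o(1/\varepsilon)$ is attainable. The best constant in Theorem 1 is also unknown, and a much smaller one would be needed for practical use. Another question is whether the exponent $O(1/\varepsilon)$ can be reached for the selection problems with weighted uncertainty.
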